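# The Matrices for Which the Modulus-Based Merit Function Never Has a Spurious Valley

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modulus-based Levenberg-Marquardt method treats the linear complementarity problem LCP$(q,M)$ by minimizing the residual of a smoothed absolute value equation. We determine all matrices $M$ for which this residual has no spurious valley for any $q$. They are exactly the matrices for which almost all feasible problems have the same number of solutions, and this number is always a power of two. An irreducible matrix of this kind either belongs to $P_0\cap Q_0$ or makes the smoothed map a two-sheeted fold onto a convex set. For all matrices of this kind, every stationary point of the smoothed merit function is a global minimizer or has a direction of negative curvature, and a restarted Levenberg-Marquardt method drives the residual of every feasible problem to zero.

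**AMS subject classifications:** 90C33, 90C26, 65H10

**Key words:** Linear complementarity problem, modulus-based, Levenberg-Marquardt method, spurious valley, number of solutions.

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,M)$ asks for vectors $z,w\in\mathbb R^n$ with
$$w=Mz+q\ge0,\qquad z\ge0,\qquad z^Tw=0.\tag{1.1}$$
We call $q$ *feasible* if the inequalities in (1.1) can be satisfied, and *solvable* if (1.1) has a solution. We write $M\in Q_0$ if every feasible $q$ is solvable, and $M\in P_0$ if all principal minors of $M$ are nonnegative; see [1].

The substitution $z=|x|+x$, $w=|x|-x$, on which the modulus-based splitting methods [2] rest, turns (1.1) into
$$F(x):=(M+I)x+(M-I)|x|+q=0.\tag{1.2}$$
Huang and Ma [3] applied a Levenberg-Marquardt (LM) method with non-monotone line search to the smoothed equation
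$$F_r(x):=(M+I)x+(M-I)(x^2+e^{-r})^{1/2}+q=0,\tag{1.3}$$
with merit function $\Psi_r=\frac12\|F_r\|^2$. For every $M$ they proved $\liminf\|\nabla\Psi_r(x_k)\|=0$.

This leaves open when minimizing the residual is a sound way to solve (1.1). A descent method can be caught in a *spurious valley* [4], a component of a sublevel set on which the function stays away from its infimum. The usual guarantee for merit functions is that stationary points are solutions when $M\in P_0$ (see, e.g., [5]). That guarantee does not exclude unbounded valleys, and it says nothing outside $P_0$.

The answer turns out to depend on the number of solutions. Samelson, Thrall and Wesler [6] characterized unique solvability for all $q$, and Murty [7] studied matrices whose number of solutions is constant. Kojima and Saigal [8] counted solutions for matrices with negative principal minors, some of which have exactly two for every $q>0$. Stone [9] studied matrices with a constant number of solutions at *all* interior solvable vectors. His conjecture that fully semimonotone $Q_0$-matrices lie in $P_0$ was recently proved in [10]. Jones and Gowda [11] conjectured that solution sets are connected for $M\in P_0\cap Q_0$; see [12] for a partial result.

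Call $M$ *uniform* if LCP$(q,M)$ has the same number $k(M)$ of solutions for almost every feasible $q$. With no sign or nondegeneracy assumption on $M$, we prove the following.

1. The function $\Psi_r$ has no spurious valley for any $q$ if and only if $M$ is uniform. The same holds for $\|F\|$ (Theorem 4.1).
2. If $M$ is uniform, then $k(M)=2^m$, where $m$ is the number of irreducible diagonal blocks outside $P_0$ (Theorem 3.2).
3. An irreducible $M\notin P_0$ is uniform if and only if every singular matrix $M+T$, with $T$ positive diagonal, has a positive left null vector (Theorem 3.1). The smoothed map is then a global fold, like the maps of Ambrosetti and Prodi [13].
4. For uniform $M$, every stationary point of $\Psi_r$ that is not a global minimizer has a direction of negative curvature (Theorem 4.2). A restarted form of the method of [3] drives the residual of every feasible problem to zero (Theorem 5.1).

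The special case $k(M)=1$ gives another proof of the theorem of [10], and it gives the connectedness conjectured in [11]. The main tool is a rigidity property: for irreducible $M$, the indicator functions of the full-dimensional complementary cones satisfy at most one linear relation, up to a factor.

Section 2 collects notation and auxiliary lemmas. Section 3 describes the uniform matrices, and Section 4 analyzes the merit function. The restarted method is treated in Section 5. Examples and conclusions follow in Sections 6 and 7.

## 2. Preliminaries

We write $M_{\alpha\beta}$ for submatrices, $\bar\alpha$ for the complement of an index set, $m_i$ for the $i$th column of $M$, and $T=\operatorname{diag}(t)$. Matrices of order one count as irreducible. After a symmetric permutation, $M$ is block lower triangular with irreducible diagonal blocks, which we call the *blocks* of $M$.

The $2n$ vectors $e_i,-m_i$ are called *generators*. The cone of feasible vectors and its dual are
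$$\mathcal K=\mathcal K(M)=\{w-Mz: z,w\ge0\},\qquad \mathcal K^*=\{y\ge0: M^Ty\le0\}.$$
The complementary cone $C_\alpha$ is generated by $-m_i$ ($i\in\alpha$) and $e_i$ ($i\notin\alpha$). It is *full* if $\sigma_\alpha:=\operatorname{sgn}\det M_{\alpha\alpha}\ne0$, where $\sigma_\emptyset=1$. The solvable vectors form the closed set $\bigcup_\alpha C_\alpha$.

A vector is *generic* if it lies in no proper subspace spanned by generators. It is *simple* if it lies in no such subspace of dimension at most $n-2$. Let $N_M(q)$ be the number of solutions of LCP$(q,M)$. On generic vectors,
$$N_M=\sum_{\alpha\ \mathrm{full}}1_{C_\alpha},\tag{2.1}$$
and this function is locally constant there.

We use the following standard facts [1]. A matrix is in $P_0$ if and only if $M+T$ is nonsingular for all $t>0$. Equivalently, each $u\ne0$ has an index with $u_i\ne0$ and $u_i(Mu)_i\ge0$. The class $P_0$ is closed under taking principal submatrices and Schur complements. The full cones of a $P_0$-matrix have disjoint interiors. Principal pivots preserve $P_0$ and $Q_0$.

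**Definition 2.1.** A *spurious valley* of a continuous function $f\ge0$ on $\mathbb R^n$ is a connected component $W$ of a set $\{f<c\}$ such that $\inf_Wf>\inf f$.

**Definition 2.2.** The matrix $M$ is *uniform* if $N_M$ equals a constant $k(M)$ almost everywhere on $\mathcal K$. It is a *fold matrix* if it is irreducible, $M\notin P_0$, and every singular $M+T$ with $t>0$ has a left null vector $y>0$.

Since $C_\emptyset=\mathbb R^n_+$, a uniform matrix has $k(M)\ge1$, and hence belongs to $Q_0$.

For real $r$ put $\mu=e^{-r}$ and, componentwise,
$$z=\sqrt{x^2+\mu}+x,\qquad w=\sqrt{x^2+\mu}-x,\qquad \theta=\frac{z}{z+w},\qquad t=\frac wz.$$
Then $z_iw_i=\mu$ and $F_r=q-\Phi_r$, where $\Phi_r(x)=w-Mz$. Likewise $F=q-\Phi$, where $\Phi$ maps a closed orthant $O_\alpha$ linearly onto $C_\alpha$ for each $\alpha$. The map $x\mapsto\theta$ is a diffeomorphism onto $(0,1)^n$, and
$$F_r'(x)=2J(\theta),\qquad J(\theta):=M\Theta+I-\Theta,\qquad \Theta=\operatorname{diag}(\theta).$$
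In the open cube, $J(\theta)=(M+T)\Theta$. The polynomial $p(\theta)=\det J(\theta)$ is affine in each variable and equals $\det M_{\alpha\alpha}$ at the vertex $1_\alpha$. Moreover, for $\tau>0$,
$$\|\Phi_r(x)-\Phi(x)\|\le\delta_r:=\|M-I\|\sqrt{n\mu},\qquad \Phi_{r-2\ln\tau}(\tau x)=\tau\Phi_r(x).\tag{2.2}$$
The rescaling in (2.2) preserves $\theta$. The image of $\Phi_r$ lies in the convex set
$$\mathcal K_r=\{w-Mz:\ z,w>0,\ z_iw_i\ge\mu\ \text{for all }i\},$$
which satisfies $\mathcal K_r+\mathcal K\subseteq\mathcal K_r$.

**Lemma 2.1.** *Let $\theta(x^j)\to\theta\in[0,1]^n$ and $\Phi_r(x^j)\to u$. If $0\ne y\in\mathcal K^*$ and $y^TJ(\theta)=0$, then $y^Tu=\inf_{v\in\mathcal K_r}y^Tv$, so $u\notin\operatorname{int}\mathcal K_r$. Conversely, if $\Phi_r(x)\in\partial\mathcal K_r$, then such a $y$ exists for $\theta(x)$.*

*Proof.* Put $s=-M^Ty\ge0$, so that $\theta_is_i=(1-\theta_i)y_i$. On $\mathcal K_r$,
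$$y^T(w-Mz)=\sum_i(y_iw_i+s_iz_i)\ge\sum_i2\sqrt{\mu y_is_i}.$$
Along $x^j$, each term tends to its lower bound. If $0<\theta_i<1$, then $y_iw_i=s_iz_i$ in the limit. If $\theta_i=1$, then $s_i=0$ and $w_i\to0$. The case $\theta_i=0$ is symmetric.

Conversely, let $y\ne0$ be an inner normal to $\mathcal K_r$ at $\Phi_r(x)$. Then $y\in\mathcal K^*$, and $x$ minimizes $y^T\Phi_r$. Hence $y^TJ(\theta(x))=0$. $\square$

**Lemma 2.2.** *Let $M\in Q_0$, $t>0$, $y\ge0$ and $y^T(M+T)=0$. Then $M_{S\bar S}=0$, where $S$ is the support of $y$.*

*Proof.* The numbers $y^Te_i$ and $-y^Tm_i$ are both positive for $i\in S$, and both zero otherwise. Let $G$ be the cone generated by $e_i,-m_i$ with $i\in\bar S$. Each vector in $G$ is solvable and orthogonal to $y$, so its solutions have $z_S=w_S=0$. Thus finitely many cones of dimension at most $|\bar S|$ cover $G$. The span of $G$ is therefore that of the vectors $e_i$, $i\in\bar S$. $\square$

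**Lemma 2.3.** *Suppose that some $y>0$ satisfies $M^Ty<0$. Then $\Phi_r$ is proper, and $\Phi(x)=0$ only for $x=0$. If $q$ is generic and feasible and $r$ is large, then $q\in\operatorname{int}\mathcal K_r$, and the solutions of $\Phi_r(x)=q$ correspond bijectively to the full cones $C_\alpha\ni q$. The solution corresponding to $\alpha$ has $\theta\to1_\alpha$ as $r\to\infty$.*

*Proof.* Both $y^T\Phi_r(x)$ and $y^T\Phi(x)$ are at least $c\|x\|$, with $c>0$ independent of $r$. This proves the first assertions. It also shows that, as $r\to\infty$, the solutions of $\Phi_r(x)=q$ stay bounded and approach those of $\Phi(x)=q$.

The latter have no zero coordinate and a nonsingular Jacobian, so the implicit function theorem at $\mu=0$ gives the bijection. Finally, $q-\Phi_r(0)\in\operatorname{int}\mathcal K$ for large $r$, whence $q\in\operatorname{int}\mathcal K_r$. $\square$

The next result is due to Lawrence and to Khovanskii and Pukhlikov.

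**Lemma 2.4.** ([14, Chapter 8]) *There is a linear map from the span of the indicator functions of polyhedral cones in $\mathbb R^n$ to the rational functions of $y$ with the following properties. It vanishes on cones that contain a line or have dimension less than $n$. On the cone generated by a basis $a_1,\dots,a_n$ it takes the value $|\det(a_1,\dots,a_n)|/\prod_iy^Ta_i$.*

A combination of such indicators that vanishes almost everywhere is a combination of indicators of lower-dimensional cones. Hence this map respects equality almost everywhere.

## 3. Uniform matrices

We begin with the rigidity property. The irreducibility of $\det(M+T)$ used in its proof is known (cf. [15]), and we include a short argument.

**Lemma 3.1.** *Let $M\ne0$ be irreducible. Suppose that $\sum_{\alpha\ \mathrm{full}}c_\alpha1_{C_\alpha}$ is almost everywhere a multiple, possibly zero, of the indicator of a polyhedral cone containing a line. Then $c_\alpha=c\,\sigma_\alpha$ for a constant $c$.*

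*Proof.* Define
$$P(t)=\det(M+T)=\sum_\alpha\det M_{\alpha\alpha}\prod_{i\notin\alpha}t_i,\qquad f(t)=\sum_{\alpha\ \mathrm{full}}c_\alpha|\det M_{\alpha\alpha}|\prod_{i\notin\alpha}t_i.$$
Apply Lemma 2.4 and multiply by $\prod_i(-y^Tm_i)$. This gives
$$f(t)=0\quad\text{whenever } t_i=-y^Tm_i/y_i\text{ for all }i,\text{ with all }y_i\ne0.\tag{3.1}$$

No entry of $G(t)=(M+T)^{-1}$ vanishes identically. Indeed, expand $G=\sum_{l\ge0}(-1)^lT^{-1}(MT^{-1})^l$ for large $t$. A shortest path from $i$ to $j$ in the graph of $M$ contributes a monomial to $G_{ij}$ that no other walk produces.

It follows that $P$ is an irreducible polynomial. Two nonconstant factors would depend on disjoint sets of variables, and then $\partial_i\partial_j\log|P|=-G_{ij}G_{ji}$ would vanish identically for some $i,j$.

Write $P=P_1t_1+P_0$ and $f=f_1t_1+f_0$. The first row $y^T$ of the adjugate of $M+T$ does not depend on $t_1$, and none of its entries is the zero polynomial. At $t_1=-P_0/P_1$ it satisfies $y^T(M+T)=0$. By (3.1), $f$ vanishes there for almost all $t_2,\dots,t_n$. Hence $P_1f=f_1P$, so $P$ divides $f$. Comparing degrees gives $f=cP$. $\square$

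**Theorem 3.1.** *An irreducible matrix $M$ is uniform if and only if $M\in P_0\cap Q_0$ or $M$ is a fold matrix. In the first case $k(M)=1$. In the second case:*

(1) *$k(M)=2$, and the two full cones containing a generic feasible vector have opposite signs;*

(2) *some $y>0$ satisfies $M^Ty<0$, and every singular $M+T$ with $t>0$ has nullity one.*

*Proof.* A matrix in $P_0\cap Q_0$ is uniform with $k=1$, because its full cones have disjoint interiors.

Let $M$ be a fold matrix. Some $M+T$ with $t>0$ is singular, and its positive left null vector satisfies $M^Ty<0$. By Lemmas 2.1 and 2.3, $\Phi_r$ is a proper local diffeomorphism over $\operatorname{int}\mathcal K_r$. All points of this connected set thus have the same number of preimages, and by (2.2) the number does not depend on $r$. Lemma 2.3 now shows that $M$ is uniform.

It remains to let $M\notin P_0$ be uniform, with $k=k(M)$, and to show that it is a fold matrix satisfying (1) and (2).

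*Step 1: the cone $\mathcal K$ is pointed.* We have $\sum_{\alpha\ \mathrm{full}}1_{C_\alpha}=k1_{\mathcal K}$ almost everywhere. If $\mathcal K$ contained a line, Lemma 3.1 would give $M\in P_0$. So $\mathcal K$ is pointed. Since $M$ has no zero column,
$$\Delta=\Big\{y>0:\ M^Ty<0,\ \sum_iy_i=1\Big\}$$
is a nonempty relatively open convex set of dimension $n-1$.

*Step 2: a separating hypersurface.* Let $\Gamma$ be the set of $x$ at which $M+T$ has a nonzero left null vector $y\ge0$. It is closed, and $\Gamma=\Phi_r^{-1}(\partial\mathcal K_r)$ by Lemma 2.1. By Lemma 2.2 and irreducibility, every such $y$ is positive. It spans the left kernel, since otherwise some nonzero nonnegative left null vector would have a zero entry.

The formula $t_i=-y^Tm_i/y_i$ therefore defines a continuous bijection $\Delta\to\Gamma$. Its inverse is continuous, by compactness of the simplex and uniqueness of $y$. Thus $\Gamma$ is a closed copy of $\mathbb R^{n-1}$ in $\mathbb R^n$. By the Jordan-Brouwer theorem, its complement has exactly two components $U_1,U_2$. In the coordinates $\theta$ these do not depend on $r$.

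*Step 3: the signs on the two sides.* If $\alpha$ is full, the part of the open cube near $1_\alpha$ misses $\Gamma$, so it lies in one $U_j$. We then put $\alpha\in\Sigma_j$.

Start at any $\theta\in U_j$ with $p(\theta)\ne0$. Move the coordinates one at a time almost to $0$ or $1$, each in a direction in which $|p|$ does not decrease. This path misses $\Gamma$. Therefore
$$\operatorname{sgn}p(\theta)=\sigma_\alpha\quad\text{for some }\alpha\in\Sigma_j.\tag{3.2}$$
In particular, $\Sigma_1$ and $\Sigma_2$ are nonempty.

The map $\Phi_r:U_1\to\operatorname{int}\mathcal K_r$ is proper. Let $d$ be its degree, with regular preimages counted by the sign of $p$. By (2.2), $d$ does not depend on $r$. Lemma 2.3 gives, almost everywhere,
$$\sum_{\alpha\in\Sigma_1}\sigma_\alpha1_{C_\alpha}=d\,1_{\mathcal K}=\frac dk\sum_{\alpha\ \mathrm{full}}1_{C_\alpha}.\tag{3.3}$$
By Lemma 3.1, there is a constant $c$ with
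$$\sigma_\alpha\big(1_{\Sigma_1}(\alpha)-c\big)=d/k\quad\text{for all full }\alpha.$$
Both $\Sigma_j$ are nonempty, so $|1-c|=|c|$. Hence $c=1/2$ and $|d|=k/2$. Moreover, $\sigma_\alpha$ has one value on $\Sigma_1$ and the opposite value on $\Sigma_2$.

*Step 4: conclusion.* By (3.2), $p$ does not change sign on either $U_j$. A nonzero polynomial that is affine in each variable is harmonic, so it changes sign near each of its zeros. Thus $p$ has no zero in the open cube outside $\Gamma$. This proves that $M$ is a fold matrix, and it proves (2).

Finally, $\Phi_r:U_1\to\operatorname{int}\mathcal K_r$ is a connected covering of a convex set, hence a diffeomorphism. So $|d|=1$ and $k=2$, and (3.3) gives (1). $\square$

**Lemma 3.2.** *The matrix $M=\begin{pmatrix}A&0\\C&B\end{pmatrix}$ is uniform if and only if $A$ and $B$ are uniform and the following condition holds.*

(C) *For almost every $u\in\mathcal K(A)$ and all $y\in\mathcal K(B)^*$, every solution of LCP$(u,A)$ maximizes $y^TCz$ over $\{z\ge0: Az+u\ge0\}$.*

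*In that case $k(M)=k(A)k(B)$.*

*Proof.* Let $u\in\mathcal K(A)$ be generic, with solutions $z^1,\dots,z^l$. Then
$$N_M(u,v)=\sum_{j=1}^lN_B(v+Cz^j).\tag{3.4}$$
The closed convex slice $S(u)=\{v:(u,v)\in\mathcal K(M)\}$ is the union of the sets $\mathcal K(B)-Cz$ over all $z\ge0$ with $Az+u\ge0$.

Suppose that $M$ is uniform. For almost every $u$, (3.4) equals $k(M)1_{S(u)}(v)$ for almost every $v$. Evaluate this near $\lambda v^0$, where $v^0\in\mathcal K(B)$ is generic and $\lambda$ is large. We obtain $l\,N_B(v^0)=k(M)$. Hence $A$ and $B$ are uniform, and the product formula holds.

Now let $A$ and $B$ be uniform. By (3.4), $N_M(u,\cdot)=k(A)k(B)$ almost everywhere on $S(u)$ if and only if $S(u)=\mathcal K(B)-Cz^j$ for every $j$. This says that $C(z^j-z)\in\mathcal K(B)$ for all $j$ and all $z\ge0$ with $Az+u\ge0$. By duality, it is (C). $\square$

**Theorem 3.2.** *If $M$ is uniform, then each of its blocks lies in $P_0\cap Q_0$ or is a fold matrix, and $k(M)=2^m$, where $m$ is the number of fold blocks.*

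*Proof.* Apply Lemma 3.2 repeatedly, and then Theorem 3.1. $\square$

**Remark 3.1.** The full cones of a fully semimonotone matrix have disjoint interiors [1]. If such a matrix is in $Q_0$, it is uniform with $k=1$, so $m=0$ and it lies in $P_0$. This recovers the theorem of [10].

The next lemma allows us to remove fold blocks.

**Lemma 3.3.** *Let $G$ be a fold matrix, and let*
$$M=\begin{pmatrix}A&0&0\\D&G&0\\E&C&B\end{pmatrix}$$
*be uniform, where $A$ or $B$ may be absent. Then $y^TC=0$ for all $y\in\mathcal K(B)^*$, and $M'=\begin{pmatrix}A&0\\E&B\end{pmatrix}$ is uniform.*

*Proof.* By Lemma 3.2, $\begin{pmatrix}G&0\\C&B\end{pmatrix}$ is uniform. Fix $y\in\mathcal K(B)^*$ and put $c=C^Ty$. On a full cone $C_\alpha$ of $G$, the value of $c^Tz$ at the corresponding solution is the linear function
$$\ell_\alpha(g)=-c_\alpha^TG_{\alpha\alpha}^{-1}g_\alpha.$$
By (C), two full cones whose interiors meet have the same $\ell_\alpha$. Theorem 3.1(1) then gives $\sum_{\ell_\alpha=0}\sigma_\alpha1_{C_\alpha}=0$ almost everywhere. This sum includes $\alpha=\emptyset$, so by Lemma 3.1 it includes every full $\alpha$. Thus $c_\alpha=0$ for every full $\alpha$.

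Each index $i$ lies in a full set. Otherwise $t_i$ would divide the irreducible polynomial $\det(G+T)$, forcing $G=(0)$. Hence $c=0$.

Consequently $\mathcal K(B)$ is invariant under translation by the range of $C$. Take $(u,v)\in\mathcal K(M')$ and a vector $g$ with sufficiently large entries. Then $(u,g,v)\in\mathcal K(M)$. For almost all such triples, each solution $z$ of LCP$(u,A)$ has two continuations $z'$ in the block $G$, and each of these has
$$N_B(v+Ez+Cz')=N_B(v+Ez)$$
continuations in the last block. Hence $k(M)=2N_{M'}(u,v)$ almost everywhere on $\mathcal K(M')$. $\square$

## 4. Landscape analysis

We first control the behavior of $\Phi_r$ at infinity. The following lemma is in the spirit of the work of Aganagić and Cottle [16] on Lemke's method. It also follows from the results of [10] and [11]; we give a direct proof.

**Lemma 4.1.** *Let $M\in P_0\cap Q_0$, and let $q\in\operatorname{int}\mathcal K$ be a simple vector on the boundary of a full cone $C_\alpha$. Then a path of solutions of LCP$(q,M)$ joins the solution belonging to $C_\alpha$ to a solution belonging to another full cone.*

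*Proof.* Call distinct indices $i_1,\dots,i_l$ a *chain* of a matrix $N$ if $N_{i_ai_b}=0$ for $a\le b$ and $N_{i_{a+1}i_a}<0$ for $a<l$.

*Claim. If $N\in P_0\cap Q_0$ has a chain whose row $i_1$ contains a positive entry, then column $i_l$ contains a negative entry.*

Number the chain $1,\dots,l$ and suppose that column $l$ is nonnegative. Let $a$ be the last chain index whose row has a positive entry $N_{ah}$, and put $S=\{a,\dots,l\}$. Define $g_a=-\epsilon^2$, $g_b=\epsilon$ for $a<b\le l$, and $g_i=1$ otherwise. For small $\epsilon>0$, the point $\epsilon^2e_h/N_{ah}$ shows that $g$ is feasible, so LCP$(g,N)$ has a solution $z$.

Rows $a+1,\dots,l$ are nonpositive, which gives $z_a,\dots,z_{l-1}=O(\epsilon)$. Hence $g_{\bar S}+N_{\bar SS}z_S>0$. Since $N_{\bar S\bar S}\in P_0$, this forces $z_{\bar S}=0$. Then $w_a=-\epsilon^2<0$, a contradiction. The claim follows.

Now pivot on $\alpha$. After each pivot, we call the current matrix $N$, the nonbasic variables $z$ and the basic variables $w$. Initially $z=0$. Since $q$ is simple, exactly one basic variable $w_{i_1}$ vanishes. Row $i_1$ has a positive entry, because $q\in\operatorname{int}\mathcal K$.

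A *stage* consists of:

- a principal pivot transform $N$ with this same row $i_1$;
- a chain $i_1,\dots,i_{l-1}$ and a further index $i_l$, with $N_{i_li_{l-1}}<0$ if $l>1$;
- a solution in which $z$ has support $\{i_1,\dots,i_{l-1}\}$ and $w$ vanishes exactly on $\{i_1,\dots,i_l\}$.

We start at a stage with $l=1$. The basis and the indices determine the solution, so there are finitely many stages.

If $N_{i_ai_l}=0$ for all $a\le l$, put $j=l+1$. Otherwise let $j$ be the least index with $N_{i_ji_l}\ne0$. The principal minor on $\{i_j,\dots,i_l\}$ is then
$$N_{i_ji_l}\prod_{a=j}^{l-1}|N_{i_{a+1}i_a}|.$$
Hence $N_{i_ji_l}>0$, and we pivot on this set. If $j=1$, the current solution belongs to a new full cone, and we are done. If $j>1$, the pivot leaves rows $i_1,\dots,i_{j-1}$ unchanged.

In all remaining cases $i_1,\dots,i_{j-1}$ is a chain of the current matrix. Increase $z_{i_{j-1}}$. The basic variables on the chain stay zero. If we pivoted, there is one more zero basic variable, with index $i_l$. It increases at the rate $-N_{i_ji_{j-1}}/N_{i_ji_l}>0$, where the entries are taken before the pivot.

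By the claim, some positive basic variable decreases. When the first one reaches zero, it is the only one to do so, because $q$ is simple. This is a new stage, and the sequence $(z_{i_1},z_{i_2},\dots)$, padded with zeros, has increased lexicographically. The process must therefore end with $j=1$. $\square$

We call $\theta\in[0,1]^n$ *compatible* with a solution $(\bar z,\bar w)$ of LCP$(0,M)$ if $\theta_i=1$ whenever $\bar z_i>0$ and $\theta_i=0$ whenever $\bar w_i>0$.

**Lemma 4.2.** *Let $M\in P_0\cap Q_0$, and let $\theta$ be compatible with a nonzero solution $(\bar z,\bar w)$ of LCP$(0,M)$. Then $y^TJ(\theta)=0$ for some nonzero $y\in\mathcal K^*$.*

*Proof.* Let $\gamma=\{i:\bar z_i=\bar w_i=0\}$. By normalizing $y$ and passing to a limit, we may assume $0<\theta_i<1$ on $\gamma$. We eliminate the indices of $\gamma$ one at a time.

Suppose $1\in\gamma$, and put $b=-\theta_1m_1-(1-\theta_1)e_1$. Note that $b_1<0$. Let $\pi$ be the projection along $b$ onto the coordinates $2,\dots,n$, and let $M'$ have columns $\pi m_2,\dots,\pi m_n$. It is a Schur complement of $M+\frac{1-\theta_1}{\theta_1}e_1e_1^T$, so $M'\in P_0$. We claim that
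$$M'\in Q_0,\qquad\mathcal K(M')=\pi\mathcal K.\tag{4.1}$$

Clearly $\mathcal K(M')\subseteq\pi\mathcal K$. Almost every $q\in\mathcal K$ is generic and such that the line $L=\{q+\lambda b\}$ consists of simple vectors. It suffices to show that some point of such a line has a solution with $z_1=w_1=0$, for then $\pi q$ is solvable for $M'$.

Suppose not, and assume that the solution at $q$ has $z_1>0$. The case $w_1>0$ is symmetric, with the direction of $L$ reversed. By Lemma 4.1, the sign of $z_1-w_1$ persists across the finitely many nongeneric points of $L\cap\operatorname{int}\mathcal K$. Thus $L\cap\mathcal K$ is covered by full cones $C_\alpha$ with $1\in\alpha$.

If $\lambda$ has a least value on $L\cap\mathcal K$, take an inner normal $y\in\mathcal K^*$ at that endpoint. Then $y^Tb>0$. But the endpoint has a solution with $z_1>0$, so $y^Tm_1=0$ and $y^Tb\le0$, a contradiction.

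If $\lambda$ has no least value, then $-b\in C_\alpha$ for one of these cones. But the coefficient of $-m_1$ in the expansion of $b$ in the generators of $C_\alpha$ is
$$\theta_1+(1-\theta_1)\frac{\det M_{\beta\beta}}{\det M_{\alpha\alpha}}>0,\qquad\beta=\alpha\setminus\{1\}.$$
This is again a contradiction, and (4.1) follows.

After all of $\gamma$ is eliminated, we have a projection $\pi$ that annihilates the columns of $J(\theta)$ indexed by $\gamma$, and a matrix $M'\in P_0$ satisfying (4.1). The pair $(\bar z,\bar w)$ still solves LCP$(0,M')$.

As in [17], some vector is unsolvable for $M'$. Take $g_i=-1$ on the support of $\bar z$ and $g_i=1$ elsewhere. If $z$ solved LCP$(g,M')$, then for large $\lambda$ the nonzero vector $u=\lambda\bar z-z$ would satisfy $u_i(M'u)_i<0$ whenever $u_i\ne0$. This is impossible.

Hence $\mathcal K(M')^*$ contains some $y'\ne0$. The vector $y=\pi^Ty'\ne0$ lies in $\mathcal K^*$ and annihilates the columns indexed by $\gamma$. It also annihilates the other columns of $J(\theta)$, because
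$$0=y^T(\bar w-M\bar z)=\sum_i\big(\bar w_iy_i-\bar z_i\,y^Tm_i\big)$$
is a sum of nonnegative terms. $\square$

**Lemma 4.3.** *Let $M$ be uniform, let $B$ be one of its blocks, and let $\theta\in[0,1]^n$. Suppose that either*

(i) *$B$ is a fold matrix, $\theta\in(0,1)^n$, and the corresponding diagonal block of $J(\theta)$ is singular; or*

(ii) *$B\in P_0$, and the corresponding part of $\theta$ is compatible with a nonzero solution of LCP$(0,B)$.*

*Then $y^TJ(\theta)=0$ for some nonzero $y\in\mathcal K^*$ that vanishes on all fold blocks other than $B$. In case (i), $y$ is positive on $B$.*

*Proof.* Delete the blocks after $B$, and then the fold blocks before $B$, one at a time. By Lemmas 3.2 and 3.3, each deletion preserves uniformity. Moreover, a vector in the dual cone of the smaller matrix, extended by zero, has $y_i=y^Tm_i=0$ at every deleted index. We may therefore assume that
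$$M=\begin{pmatrix}A&0\\C&B\end{pmatrix},\qquad A\in P_0.$$

In case (ii), $M\in P_0\cap Q_0$, and the solution of LCP$(0,B)$ extends by zero. Lemma 4.2 applies.

In case (i), let $v>0$ be the left null vector of the singular block. Then $v\in\mathcal K(B)^*$. Consider the $P_0$-matrix
$$\widetilde M=\begin{pmatrix}A&0\\v^TC&0\end{pmatrix}.$$
By (C), almost every feasible vector of $\widetilde M$ is solvable, so $\widetilde M\in Q_0$. The last unit vector solves LCP$(0,\widetilde M)$. Apply Lemma 4.2 with the given $\theta$ on $A$ and last coordinate $1$, and call the resulting vector $(y_A,\lambda)$. Here $\lambda>0$, since the part of $J(\theta)$ belonging to $A$ is nonsingular. Then $y=(y_A,\lambda v)$ is as required. $\square$

We can now prove the main result.

**Theorem 4.1.** *For any $M\in\mathbb R^{n\times n}$ and any fixed $r$, the following statements are equivalent.*

(a) *For every $q$, the function $\Psi_r$ has no spurious valley.*

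(b) *For every $q$, the function $\|F\|$ has no spurious valley.*

(c) *$M$ is uniform.*

(d) *$\Phi_r$ maps each connected component of $\mathcal R=\{x:\det F_r'(x)\ne0\}$ diffeomorphically onto $\operatorname{int}\mathcal K_r$, and maps all other points into $\partial\mathcal K_r$.*

*Proof.* **(c) ⇒ (d).** If $x\notin\mathcal R$, some fold block of $J(\theta(x))$ is singular. Lemmas 4.3(i) and 2.1 give $\Phi_r(x)\in\partial\mathcal K_r$. On $\mathcal R$, the map $\Phi_r$ is a local diffeomorphism into $\operatorname{int}\mathcal K_r$.

Suppose that $\|x^j\|\to\infty$ and $\Phi_r(x^j)\to u\in\operatorname{int}\mathcal K_r$. Along a subsequence, $\theta(x^j)\to\theta$ and $x^j/\|x^j\|\to\bar x$. By (2.2), $\Phi(\bar x)=0$. On the first block $B$ where $\bar x$ is nonzero, it gives a nonzero solution of LCP$(0,B)$ with which $\theta$ is compatible. By Theorem 3.1(2) and Lemma 2.3, $B$ is not a fold matrix. Lemmas 4.3(ii) and 2.1 now contradict $u\in\operatorname{int}\mathcal K_r$.

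Thus $\Phi_r:\mathcal R\to\operatorname{int}\mathcal K_r$ is a proper local diffeomorphism, hence a covering. The base is convex, so (d) follows.

**(d) ⇒ (a).** Let $V$ be an open ball centered at $q$, and let $W$ be a component of $\Phi_r^{-1}(V)$. Since $\mathcal R$ is dense, $W$ meets a component $U$ of $\mathcal R$. The set $U\cap\Phi_r^{-1}(V)$ is homeomorphic to the convex set $V\cap\operatorname{int}\mathcal K_r$, so it lies in $W$. Therefore
$$\inf_W\|F_r\|=\operatorname{dist}(q,\mathcal K_r)=\inf\|F_r\|.$$

**(a) ⇒ (b).** By the rescaling in (2.2), (a) holds for every $r$. Let $W$ be a component of $\{\|F\|<c\}$, and take $x\in W$. For large $r$, $x$ lies in a component of $\{\|F_r\|<c-\delta_r\}$, and this component is contained in $W$. Hence $\inf_W\|F\|\le\inf\|F\|+2\delta_r$. Let $r\to\infty$.

**(b) ⇒ (c).** *Step 1: $M\in Q_0$.* It suffices to show that the cone of solvable vectors is convex. If not, Motzkin's theorem gives a point $q$ with two nearest solvable vectors $u^1\ne u^2$, at distance $d>0$. There are finitely many nearest vectors, at most one in each $C_\alpha$. Surround them by disjoint closed balls. For small $\epsilon>0$, these balls contain all solvable vectors within distance $d+3\epsilon$ of $q$.

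Move $q$ a distance $\epsilon$ towards $u^1$, obtaining $q'$. Then $u^1$ is the unique solvable vector nearest to $q'$. The component of $\{\|q'-\Phi\|<d+2\epsilon\}$ through a preimage of $u^2$ is mapped into the ball around $u^2$. It is a spurious valley, contrary to (b).

*Step 2: a local covering property.* Fix $q^0\in\mathcal K$ and put $Z=\Phi^{-1}(q^0)$. Form a graph whose vertices are the orthants meeting $Z$. Two orthants are adjacent if they share a point of $Z$.

Let $V$ be an open ball of radius $3\epsilon$ around $q^0$, so small that the image of a face of an orthant meets $V$ only if it contains $q^0$. The sets $O_\alpha\cap Z$ and $O_\alpha\cap\Phi^{-1}(V)$ are convex. Hence the components of the graph correspond to those of $Z$ and to those of $\Phi^{-1}(V)$.

Let $q'\in\mathcal K$ with $\|q'-q^0\|<\epsilon$. The set $\{\|q'-\Phi\|<2\epsilon\}$ contains $Z$ and lies in $\Phi^{-1}(V)$. By (b), the residual has infimum zero on each of its components. Since the cones are closed,
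$$\text{each component of the graph contains an orthant }O_\alpha\text{ with }q'\in C_\alpha.\tag{4.2}$$

*Step 3: counting solutions.* Take two generic feasible vectors. After a small perturbation, the segment between them consists of simple vectors. Let $q^0$ be one of its finitely many nongeneric points, and let $q^\pm$ be nearby points of the segment on either side. We show that $N_M(q^+)=N_M(q^-)$.

Each point of $Z$ has at most one zero coordinate, so it lies in at most two orthants. If $C_\alpha\ni q^0$ is full, then $Z\cap O_\alpha$ is one point, and $O_\alpha$ has degree at most one in the graph. Otherwise the generators of $C_\alpha$ have rank $n-1$, and $Z\cap O_\alpha$ is a point, a segment or a ray. No coordinate vanishes along a segment, since $q^0$ is not spanned by $n-1$ dependent generators. So the degree is at most two.

Each component of the graph therefore contains at most two orthants with full cones. A full cone with $q^0$ in its interior gives an isolated vertex and contains both $q^\pm$. Any other full cone through $q^0$ contains exactly one of them. By (4.2), each component contributes exactly one solution for $q^+$ and one for $q^-$. Hence $N_M(q^+)=N_M(q^-)$, and $M$ is uniform. $\square$

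**Remark 4.1.** Steps 2 and 3 use only feasible vectors, and the implication (a) ⇒ (b) uses only positive multiples of a given $q$. So if $M\in Q_0$ is not uniform, then $\Psi_r$ has a spurious valley for some *solvable* $q$.

**Corollary 4.1.** *If $M$ is uniform, the solution set of every feasible LCP$(q,M)$ has at most $k(M)$ connected components. In particular, it is connected for $M\in P_0\cap Q_0$.*

*Proof.* Apply (4.2) with a generic $q'$. $\square$

**Theorem 4.2.** *Let $M$ be uniform. For every $q$, each stationary point of $\Psi_r$ either is a global minimizer or has a Hessian with a negative eigenvalue.*

*Proof.* Let $x$ be stationary with $F_r(x)\ne0$, and put $J=J(\theta(x))$. Let $G_1,\dots,G_l$ be the fold blocks on which $J$ is singular, and let $y^1,\dots,y^l$ be the vectors of Lemma 4.3(i). They are independent, and $J$ has nullity at most $l$ by Theorem 3.1(2). Since $J^TF_r(x)=0$, we can write $F_r(x)=\sum_ac_ay^a$.

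If all $c_a\le0$, apply Lemma 2.1 with $y=\Phi_r(x)-q$. It shows that $\Phi_r(x)$ is the point of $\mathcal K_r$ nearest to $q$, so $x$ is a global minimizer.

Otherwise let $c_1>0$, and let $S$ be the support of $y^2+\dots+y^l$. By Lemma 2.2, $M_{S\bar S}=0$. Thus $S$ is a union of blocks, and $G_1$ is the only singular block outside it. Hence $J$ has a right null vector $v$ that vanishes on $S$ and is nonzero on $G_1$. Using $-M^Ty^a=Ty^a$, we obtain
$$v^T\nabla^2\Psi_r(x)v=-c_1\sum_i\frac{\mu(1+t_i)y_i^1v_i^2}{(x_i^2+\mu)^{3/2}}<0.\qquad\square$$

## 5. Proposed method and convergence analysis

By the *LM method* we mean Algorithm 3.1 of [3] with zero gradient tolerance. We read its unit-step test (3.10) as $\|F_r(x_k+d_k)\|\le\omega\|F_k\|$, where $F_k=F_r(x_k)$ and $0<\omega<1$. With $J_k=F_r'(x_k)$, its direction is
$$d_k=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF_k,\qquad\lambda_k=\bar\lambda\|F_k\|^{\min\{1,\,1/\|F_k\|\}}.$$
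Its step lengths are at most one, and its non-monotonicity parameters have sum at most $\eta$. By [3, Lemma 4.2 and Theorem 4.1],
$$\|F_k\|\le e^{\eta/2}\|F_0\|\quad\text{for all }k,\qquad\inf_k\|J_k^TF_k\|=0.\tag{5.1}$$

We restart this method so that its level sets stay over the interior of $\mathcal K_r$. The parameter $r$ remains fixed.

**Algorithm 5.1.** Restarted modulus-based LM method.

*Step 0.* Choose $x^0=-\beta(1,\dots,1)^T$, with $\beta$ so large that $u:=\Phi_r(x^0)>\Phi_r(0)$. Set $j=0$ and
$$\rho=\min_i(u-\Phi_r(0))_i,\qquad\epsilon=\tfrac14\rho e^{-\eta/2},\qquad\kappa=\epsilon+\delta_r+\|q-u\|,\qquad\tau=1+\epsilon/\kappa.$$

*Step 1.* Put $q^{j+1}=u+(\tau^{j+1}-1)q$. Apply the LM method to $q^{j+1}-\Phi_r(x)=0$, starting from $\tau x^j$. Let $x^{j+1}$ be its first iterate with residual norm at most $\epsilon$.

*Step 2.* Increase $j$ by one, record $\tilde x^j=\tau^{-j}x^j$, and return to Step 1.

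**Theorem 5.1.** (1) *If $M$ is uniform and $q$ is feasible, then every execution of Step 1 is finite, and $\|F(\tilde x^j)\|\le\kappa\tau^{-j}$.*

(2) *If $M$ is not uniform, there are a vector $q$ and a nonempty open set $W$ with the following property. For each starting point in $W$, the LM method with sufficiently small $\eta$ and sufficiently large $\bar\lambda$ has $\inf_k\Psi_r(x_k)>\inf\Psi_r$. If $M\in Q_0$, then $q$ can be chosen solvable.*

*Proof.* (1) Put $q^0=u$ and assume inductively that $\|q^j-\Phi_r(x^j)\|\le\epsilon$. We have
$$q^{j+1}-\tau q^j=(\tau-1)(q-u),\qquad\|\tau\Phi_r(x)-\Phi_r(\tau x)\|\le(\tau-1)\delta_r.$$
The initial residual in Step 1 is therefore at most $\epsilon+(\tau-1)\kappa=2\epsilon$. By (5.1), $\Phi_r$ maps all iterates into the closed ball of radius $\rho/2$ around $q^{j+1}$. This ball lies in
$$\Phi_r(0)+\operatorname{int}\mathbb R_+^n+\mathcal K\subseteq\operatorname{int}\mathcal K_r.$$

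By the proof of Theorem 4.1, the preimage of the ball is a compact subset of $\mathcal R$. The inverse Jacobian is bounded there, so (5.1) gives $\inf_k\|F_k\|=0$, and Step 1 ends. Finally,
$$\|F(\tilde x^j)\|=\tau^{-j}\|q-u+q^j-\Phi(x^j)\|\le\kappa\tau^{-j}.$$

(2) By Theorem 4.1, for some $q$ there is a spurious valley $W$, which is a component of a set $\{\|F_r\|<c\}$. By Remark 4.1, $q$ can be taken solvable if $M\in Q_0$.

Let $L=\|M+I\|+\|M-I\|$, a bound for $\|F_r'\|$. In $W$ we have $\|d_k\|\le L\max\{1,c\}/\bar\lambda$. Choose $\eta$ and $\bar\lambda$ so that
$$e^{\eta/2}\|F_0\|+L^2\max\{1,c\}/\bar\lambda<c.$$
By (5.1), every segment between consecutive iterates lies in $\{\|F_r\|<c\}$. The iterates therefore never leave $W$. $\square$

## 6. Examples

The following examples are worked out exactly.

**Example 6.1.** Let $M$ be irreducible and symmetric, of order at least two, with nonpositive off-diagonal entries and eigenvalues $\lambda_1<\lambda_2\le\cdots$. Then *$\Psi_r$ has no spurious valley for any $q$ if and only if $\lambda_2\ge0$.*

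- If $\lambda_1\ge0$, then $M$ is positive semidefinite, so $M\in P_0\cap Q_0$.
- If $\lambda_1<0\le\lambda_2$, the second eigenvalue of $M+T$ is positive for $t>0$. A zero eigenvalue is thus the smallest one, and it has a positive eigenvector by the Perron-Frobenius theorem. So $M$ is a fold matrix.
- If $\lambda_2<0$, the null vectors of $M-\lambda_2I$ are orthogonal to the positive eigenvector for $\lambda_1$. So $M$ is neither in $P_0$ nor a fold matrix.

The first test problem of [3] has $M=\widehat M+\nu I$, where $\widehat M$ is the five-point Laplacian on an $m\times m$ grid. For $m\ge2$, the exact condition is
$$\nu\ge2\cos\frac{\pi}{m+1}+2\cos\frac{2\pi}{m+1}-4.$$
This range includes indefinite matrices. Below the threshold, some solvable problem has a spurious valley, since Z-matrices belong to $Q_0$ [1].

**Example 6.2.** The matrix $M=\begin{pmatrix}0&0\\1&0\end{pmatrix}$ is in $P_0$, so every stationary point of $\Psi_r$ is a zero of $F_r$. However, $(1,-1)^T$ is feasible and unsolvable, so $M$ is not uniform. Thus spurious valleys can occur even when no spurious stationary point exists.

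**Example 6.3.** Both blocks of $M=\begin{pmatrix}-1&0\\1&0\end{pmatrix}$ are uniform. For $q_1>0$, there are two solutions when $q_2>0$ and one when $-q_1<q_2<0$. Hence condition (C) of Lemma 3.2 cannot be omitted.

## 7. Conclusions

The modulus-based merit function, smoothed or not, is free of spurious valleys for all $q$ exactly when the number of solutions is constant almost everywhere on the feasible cone. Matrices with this property are assembled from $P_0\cap Q_0$ blocks and fold blocks, subject to condition (C), and each fold block doubles the number of solutions. For these matrices the restarted LM method drives the residual of every feasible problem to zero. We have not bounded the number of inner LM iterations, and we do not claim that the method converges from every starting point without restarts.
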